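# The Cost of Not Communicating in Distributed Kiefer-Wolfowitz Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $K$ agents maximizes a random linear function on a cube. Each agent controls one variable and reads the function through its own Gaussian noise, of variance at least one. This paper proves that agents who do not communicate need at least order $\log K$ times longer to reach a fixed fraction of the maximum than agents who share their readings. For algorithms that are Lipschitz in the normalized readings, with constant at most $K^{1/2-\delta}$, the optimal factor is exactly of order $\log^2 K$.

## 1 Introduction

Consider $K$ agents who want to maximize a function of $K$ variables. Each agent sets one variable and sees only noisy values of the function. Walrand [1] proved that, for a smooth concave function, such agents converge to the maximizer by running an asynchronous form of the algorithms of Kiefer and Wolfowitz [2] and Spall [3]. This paper asks whether they can also be as fast as agents who communicate.

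The answer is no, already for a linear function on a cube with Gaussian noise of variance $\sigma^2\ge1$. The table gives the order of the time needed to reach a fixed fraction of the maximum in the model of Section 2. An algorithm is called stable there if its Lipschitz constant is at most $K^{1/2-\delta}$.

| Algorithm | Time |
|---|---|
| Best with shared readings | $\sigma^2K$ |
| Best without communication | at least $\sigma^2K\log K$ |
| Best stable one without communication | $\sigma^2K\log^2K$ |
| That of [1], with variables of mean square at most 1 | at least $\sigma^2K^2$ |

Silent agents can beat $\sigma^2K^2$ because the function averages their actions. Agents who roughly know the signs of their partial derivatives can replay what they have just read, and the function returns an amplified copy with less noise. Better amplification then gives better signs. This process needs $\log K$ doublings, and each doubling needs $\log K$ replays per experiment.

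The main contribution is to show that no stable algorithm avoids either logarithm. The obstacle is that all the readings together reveal the function after order $\sigma^2K$ steps, so counting the information in them gives nothing. The proof must limit what the agents can tell each other through the function.

Lower bounds for a single observer are in [4]. Teams that receive independent copies of a common reward are studied in [5] and [6]. In [6], the players pool their rewards through actions that the others observe, whereas no action is observed here. We know of no earlier lower bound that separates the first two rows of the table.

Several ideas are borrowed. The fast algorithm combines beamforming by random experiments [7] with the amplification of a weak majority [8]. The main lower bound uses the van Trees argument [9] and reveals a random sample of the variables, as in [10]. It also uses a determinant form of Bode's principle that amplification costs power (see [11], [12]). The bound for arbitrary algorithms treats the function as a broadcast channel with feedback, where feedback is known to help [13].

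## 2 Algorithms and Results

Let $\theta_1,\ldots,\theta_K$ be independent $N(0,1)$ random variables, unknown to the agents, and let
$$f(x)=\theta'x/K,\qquad x\in[-1,1]^K.$$
The expected maximum is $f^*=\sqrt{2/\pi}$. The variables are bounded because large moves would otherwise drown the noise.

Fix $\sigma\ge1$. At step $t\ge1$, agent $k$ obtains the normalized reading
$$y_k(t)=f(x(t))/\sigma+\xi_k(t),$$
where the $\xi_k(t)$ are independent $N(0,1)$.

An *algorithm* specifies $x_k(t)$ as a measurable function of $y_k(1),\ldots,y_k(t-1)$ and of an independent random seed, which the agents may share. The functions may depend on $k$, $K$ and $\sigma$. Since the agents may act at every step, this covers all the periods and phases in [1].

The algorithm is *$L$-stable* if, for every seed, these functions are $L$-Lipschitz in the Euclidean norm. For example, the algorithm of [1] with gains $\gamma(n)$ and perturbations $\epsilon(n)$, projected on the cube, is $L$-stable with $L^2=2\sigma^2\sum\gamma^2(n)/\epsilon^2(n)$, by Cauchy-Schwarz. That sum is assumed finite in [1].

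**Theorem 1.** *Let $0<\delta<1/2$ and $K\ge K_0(\delta)$. Every $K^{1/2-\delta}$-stable algorithm satisfies*
$$Ef(x(t))\le K^{-\delta/50}\quad\text{for all } t\le \frac{\delta^2}{600}\,\sigma^2K\log^2K .$$

**Theorem 2.** *Every algorithm satisfies*
$$Ef(x(t))\le \frac{100}{\sqrt K}\exp\Big(\frac{900\,t}{\sigma^2K}\Big)\quad\text{for all } t.$$

The following *echo algorithm* matches Theorem 1. Let $\chi$ be the projection on $[-1,1]$ and let $R=3\sqrt{\log K}$. To *measure with gain $g$*, the agents hold $x$ for $M=\lceil(g\sigma K)^2\rceil$ steps, and each divides the sum of its readings by $\sqrt M$. The result $r_k$ of agent $k$ is $\tilde g\,\theta'x$ plus an independent $N(0,1)$ noise, where $\tilde g\ge g$.

Agent $k$ keeps a weight $w_k\in[-1,1]$. In a *poll* with parameters $(g,\ell)$, it draws a fresh $N(0,1)$ variable $a_k$, clipped to $[-R,R]$. The agents then do
$$\begin{aligned}
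&x_k=a_k/R,\ \text{ measure with gain } Rg &&\text{(experiment)}\\
&x_k=w_k\chi(r_k),\ \text{ measure with gain } g &&\text{(echo, repeated $\ell$ times)}
\end{aligned}$$
where $r_k$ is always the latest result. At the end of the poll, agent $k$ records $a_k\chi(r_k)$. A *stage* consists of $m$ polls followed by
$$w_k\leftarrow\chi\big(m^{-1/2}\times\text{sum of the $m$ records}\big)\qquad\text{(update)}.$$

Stage $i$ has $m_i=2^i\lceil\log K\rceil$ polls, up to the first $i$ with $m_i\ge K$. One more stage follows, with $\lceil bK\rceil$ polls, and then the agents play $x=w$. Stage $0$ uses $g=20/\sqrt K$ and $\ell=0$. Stage $i\ge1$ uses $g=10^5/\sqrt{Km_{i-1}}$ and $\ell=\lceil\log_2m_{i-1}\rceil$.

**Theorem 3.** *For every $v<f^*$ there is $b$ such that, for $K\ge K_0(v)$, the echo algorithm is $4\sqrt{\log K}$-stable and achieves $Ef(x(t))\ge v$ within $C\sigma^2K\log^2K$ steps. The constant $C$ is absolute.*

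Agents with a common period and different phases can run this algorithm by moving in even periods and reading in odd ones. The first and last rows of the table are elementary (see Lemma 9).

## 3 Proof Outline

Below, $C$ denotes absolute constants. The seed is fixed in the proofs of Theorems 1 and 2.

For a horizon $n$, regard $y_k$ and $\xi_k$ as vectors in $\mathbb R^n$. Let $u_k$ have components $x_k(t)/(\sigma K)$ for $t\le n$. It is a function of $y_k$. If $X$ is the matrix with columns $u_k$, then
$$y_k=s+\xi_k,\qquad s=X\theta .$$

**Theorem 1.** Set
$$\lambda=K^{\delta/6},\quad L^2=K/\lambda^{12},\quad N=\lceil K/\lambda^5\rceil,\quad \kappa=\frac K{K-N},\quad \tau=\log^2K .$$
Take $K$ large enough that $\log\lambda\ge4$ and $\kappa\le2$. Only horizons $n\le\tau\sigma^2K$ are considered.

We introduce an outside observer. Let $B$ be a uniformly random set of $N$ agents, the same for all horizons, and let $\zeta$ be $N(0,I_n/N)$. Both are independent of everything else. Define the $\sigma$-fields
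$$\mathcal G=\sigma\{B,\ (\theta_k,y_k)_{k\in B}\},\qquad \mathcal H=\mathcal G\vee\sigma\{(y_k+\zeta)_{k\notin B}\}.$$
The observer knows $\mathcal H$. The mask $\zeta$ is small enough that it can predict every action. However, the mask is common to the agents, so it cannot be averaged away. Let
$$\hat\theta=E[\theta\mid\mathcal H],\qquad \Psi(n)=E\|\hat\theta\|^2 .$$

Let $J_k$ be the Jacobian of $u_k$ at $y_k$. It exists almost surely and is strictly lower triangular. Define
$$V=\sum_{k\notin B}\theta_kJ_k,\qquad \tilde V=\Big(\frac KN-1\Big)\sum_{k\in B}\theta_kJ_k .$$
Thus $V$ is the response of $s$ to a common shift of the readings outside $B$, and $\tilde V$ is the observer's estimate of it. Let $d(n)$ be the number of singular values of $I-\tilde V/\kappa$ below $1/\lambda$. It counts the directions that the feedback loop amplifies by more than $\lambda$.

Let $h=\lfloor\sigma^2K(\log\lambda)/16\rfloor$. The Appendix establishes
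$$Ef(x(t))\le\sqrt{\Psi(n)/K}+C\tau/\lambda\quad\text{for } t\le n,\tag{1}$$
$$\Psi(n)\le E\,d(n)+C\tau K/\lambda,\tag{2}$$
$$E\,d(ih)\le\frac12\sum_{j=1}^i\Psi(jh)+C\tau K/\lambda\quad\text{for } i\le\log\lambda .\tag{3}$$

Put $S_i=\sum_{j\le i}\Psi(jh)$. By (2) and (3), $S_i\le2S_{i-1}+C\tau K/\lambda$. For $p=\lfloor\log\lambda\rfloor$, this gives
$$\Psi(ph)\le C2^p\tau K/\lambda\le C\tau K\lambda^{-0.3}.$$
By (1), $Ef(x(t))\le CK^{-\delta/40}\log K$ for $t\le ph$ and $K$ large. Since $ph\sim\delta^2\sigma^2K\log^2K/576$, the theorem follows.

**Theorem 2.** Condition on $|\theta_1|,\ldots,|\theta_K|$. Write $\varepsilon_k=\operatorname{sign}\theta_k$, and let $\mathcal E_n=E\|s\|^2$ at horizon $n$. The Appendix shows that, for every set $S$ of agents,
$$E\Big(\sum_{k\in S}\varepsilon_kx_k(n+1)\Big)^2\le225\,|S|\,(3+\mathcal E_n).\tag{4}$$

Suppose that $\sum\theta_k^4\le4K$. The set $\{k:|\theta_k|>r\}$ then has at most $K\min\{1,4/r^4\}$ elements. Apply (4) to this set and integrate over $r>0$, using Minkowski's inequality. The result is
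$$E(\theta'x(n+1))^2\le1800K(3+\mathcal E_n).$$
The left side equals $\sigma^2K^2(\mathcal E_{n+1}-\mathcal E_n)$. Hence $3+\mathcal E_n\le3e^{1800n/(\sigma^2K)}$, and
$$Ef(x(t))^2\le(5400/K)\,e^{1800t/(\sigma^2K)}.$$

Now remove the conditioning. By Chebyshev's inequality, $\sum\theta_k^4>4K$ with probability at most $96/K$. Since $Ef^2\le1$, that event contributes at most $10/\sqrt K$ to $Ef$. This proves the theorem.

**Theorem 3.** Stage $0$ takes $O(\sigma^2K\log^2K)$ steps. Each of the $O(\log K)$ doubling stages takes $O(\sigma^2K\log K)$ steps, and the last stage takes $O(b\sigma^2K\log K)$. The results of different measurements are $1$-Lipschitz functions of disjoint sets of readings. So $w_k$ is $R$-Lipschitz and the actions are $(R+1)$-Lipschitz.

With probability tending to one, none of the $O(K^2)$ variables $a_k$ is clipped. We may therefore analyze the algorithm without that clipping. Also with probability tending to one, $\theta$ is *typical*: $K/2\le\|\theta\|^2\le2K$, and $|\theta_k|\ge1$ for at least $K/4$ agents.

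For $r\ge0$, let $\psi(r)=\inf_{0\le\rho\le1}E\chi(r+\rho\xi)$, where $\xi$ is $N(0,1)$. This function is nondecreasing and tends to $1$. Moreover $\psi(r)\ge\min\{r,1\}/3$, because $P(|r+\rho\xi|<1)\ge1/3$ for $0\le r<1$.

Let $\theta$ be typical. Suppose that $i=0$, or that stage $i$ starts with $\theta'w\ge\sqrt{Km_{i-1}}/100$. The Appendix shows that the stage ends with
$$\theta'w\ge\sum_k|\theta_k|\,\psi\Big(|\theta_k|\sqrt{\frac{m_i}{50K}}\Big)-Z,\qquad E[Z^2\mid\theta,\text{past}]\le CK.\tag{5}$$

For $m_i\le2K$, the sum is at least $\sqrt{Km_i}/85$. The hypothesis for the next stage thus fails with probability at most $C/m_i$, and these probabilities add up to $O(1/\log K)$. Apply (5) to the last stage, and use $Ef^2\le1$ on the exceptional events. One gets
$$Ef(w)\ge E\big[|\theta_1|\,\psi(|\theta_1|\sqrt{b/50})\big]-o(1),$$
which exceeds $v$ when $b$ and $K$ are large.

## 4 Conclusions

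Communication is not needed for convergence [1], but its absence costs an unbounded factor in time. For a random linear function on a cube with Gaussian noise, that factor is of order $\log^2K$ among stable algorithms.

For arbitrary algorithms, including those with discontinuous rules, the paper only places the factor between $\log K$ and $\log^2K$. The echo algorithm is analyzed only for linear functions, and it uses the values of $K$ and $\sigma$. Bounded noise, as assumed in [1], is not treated.

## 5 Appendix: Proof of (1)-(5)

### Main Steps

Inequality (2) says that the observer learns about $\theta$ only in the amplified directions. Most changes of $\theta$ can be hidden by a small change of the mask (Lemma 4).

Inequality (3) says that amplified directions are expensive. By causality, $I-\tilde V/\kappa$ has determinant one, so each small singular value uses up order $\log\lambda$ of the squared norm of $\tilde V$ (Lemma 3). Up to a negligible part, that squared norm is limited by what is already known about $\theta$ (Lemma 5).

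For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Relative entropy is denoted by $D$. We use three standard facts.

- **(F1)** $E_P\phi\le D(P\|Q)+\log E_Qe^\phi$.
- **(F2)** If $\phi$ is a zero-mean $L$-Lipschitz function of an $N(0,cI)$ vector, then $E\exp(\phi^2/(4cL^2))\le\sqrt2$. This is Gaussian concentration.
- **(F3)** A law $P$ on $\mathbb R^n$ can be coupled with $Q=N(0,I)$ at mean square distance at most $2D(P\|Q)$ [14].

### Preliminary Calculations

Lemmas 1, 2, 4 and 5 are in the setting of Theorem 1. There,
$$\|u_k\|^2\le\tau/K,\qquad\|X\|_F^2\le\tau,\qquad\|J_k\|_F^2\le\tau L^2/K .$$
By the chain rule, $(\theta,y,\zeta)$ has a density proportional to $e^{-H}$, where
$$H=\frac12\|\theta\|^2+\frac12\sum_k\|y_k-s\|^2+\frac N2\|\zeta\|^2,\qquad s=\sum_k\theta_ku_k(y_k).$$
Let $\alpha=\sum_k\xi_k$ and $\tilde s=(K/N)\sum_{k\in B}\theta_ku_k$.

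**Lemma 1.** *One has*
$$E\|\tilde s-s\|^2\le\tau K/N,\qquad E\|\tilde V-V\|_F^2\le\tau K/\lambda^7.\tag{6}$$
*If row $t$ of a matrix $M$ is a function of $\theta$, $B$, $\zeta$ and the noises before step $t$, for every $t$, then*
$$E\|M'\alpha\|^2=K\,E\|M\|_F^2 .\tag{7}$$

*Proof.* For fixed vectors $c_k$, the estimate $(K/N)\sum_{k\in B}c_k$ of $\sum_kc_k$ has mean square error at most $(K/N)\sum_k\|c_k\|^2$. Taking $c_k=\theta_ku_k$ and $c_k=\theta_kJ_k$ gives (6). Identity (7) holds because $\alpha(t)$ is $N(0,K)$ and independent of the past. ∎

The next lemma uses the small influence of a single agent. Let $\rho=(1+1/N)^{-1/2}$. For $k\notin B$, let $\hat x_k(t)$ be the action that agent $k$ would take on the readings $\rho(y_k+\zeta)$. For $k\in B$, let $\hat x_k(t)=x_k(t)$. These predictions are $\mathcal H$-measurable.

**Lemma 2.** *(a) For $t\le n$, $E[(1+\theta_k^2)(x_k(t)-\hat x_k(t))^2]\le C\tau/\lambda^2$.*

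*(b) There is an $N(0,I)$ vector $\eta_k$, independent of $(\theta,(y_l)_{l\ne k},B,\zeta)$, with $E\|\xi_k-\eta_k\|^2\le C\tau$.*

*Proof.* Fix $\theta$. Let $P$ be the law of $y$, and let $Q$ be its law when $\theta_k$ is replaced by zero. Then
$$D(P\|Q)=\tfrac K2\theta_k^2E\|u_k\|^2\le\tau\theta_k^2/2 .$$
Let $s^k=\sum_{l\ne k}\theta_lu_l$. Under $Q$, the vector $\nu=y_k-s^k$ is $N(0,I)$ and independent of $(y_l)_{l\ne k}$.

(a) Under $Q$, the vector $\tilde\nu=\rho(\nu+\zeta)$ is also $N(0,I)$. The difference $\nu-\tilde\nu$ is independent of $\nu+\tilde\nu$, and its components have variance $2(1-\rho)\le1/N$.

Let $\Delta$ be the difference between the actions at step $t$ on the readings $s^k+\nu$ and $s^k+\tilde\nu$. Given $s^k$ and $\nu+\tilde\nu$, it is an odd $L$-Lipschitz function of $\nu-\tilde\nu$. By (F2) and (F1),
$$E_P\Delta^2\le CL^2(1+\tau\theta_k^2)/N .$$
Also, $|x_k(t)-\hat x_k(t)|\le|\Delta|+L\|s^k\|/N$ and $\|s^k\|^2\le\tau\|\theta\|^2$. Averaging over $\theta$ gives the bound $C\tau L^2K/N^2\le C\tau/\lambda^2$.

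(b) Apply (F3) to the $P$-law of $\nu$ given $(y_l)_{l\ne k}$, using fresh randomness. By the chain rule for $D$, this gives $\eta_k$ with $E\|\nu-\eta_k\|^2\le\tau$. Finally, $\xi_k=\nu-\theta_ku_k$. ∎

Part (a) proves (1), since $E[\theta_k\hat x_k(t)]=E[\hat\theta_k\hat x_k(t)]\le E|\hat\theta_k|$. It also shows that the matrix $\hat X$ built from the predictions satisfies
$$E\|\hat X-X\|_F^2\le C\tau^2/\lambda^2.\tag{8}$$

**Lemma 3.** *Suppose that $M=W+\Lambda$ is strictly lower triangular and that $I-M$ has $d$ singular values below $1/\lambda$, where $\log\lambda\ge4$. Then*
$$d\log\lambda\le\|W\|_F^2+4\|\Lambda\|_* .$$

*Proof.* Let $e_1,\ldots,e_d$ be the corresponding right singular vectors. Complete them to an orthonormal basis with right singular vectors of the restriction of $\Lambda$ to their orthogonal complement. Then $\sum_{i>d}\|\Lambda e_i\|\le\|\Lambda\|_*$.

For a unit vector $e$, one has $\|(I-W)e\|\le1-e'We+\|We\|^2/2$. Consequently,
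$$\log\|(I-M)e\|\le-e'Me+\tfrac12\|We\|^2+2\|\Lambda e\| .$$
Since $M$ has trace zero, $-\sum_{i>d}e_i'Me_i=\sum_{i\le d}e_i'Me_i\le2d$. Since $\det(I-M)=1$, Hadamard's inequality gives
$$0\le\sum_i\log\|(I-M)e_i\|\le-d\log\lambda+2d+\tfrac12\|W\|_F^2+2\|\Lambda\|_* .$$
The claim follows from $2d\le(d/2)\log\lambda$. ∎

### Proofs of the Main Steps

We first bound what the observer knows.

**Lemma 4.** *Inequality (2) holds.*

*Proof.* Given $\mathcal H$, the free variables are $(\theta_k)_{k\notin B}$ and $\zeta$, with density proportional to $e^{-H}$. Let $a\in\mathbb R^K$ and $c\in\mathbb R^n$ be $\mathcal H$-measurable, with $a_k=0$ on $B$. Move $\theta$ in the direction $a$ and $\zeta$ in the direction $-c$. Then each $y_k$ with $k\notin B$ moves in the direction $c$. With $\alpha_0=\sum_{k\notin B}\xi_k$, the derivative of $H$ is
$$\dot H=\theta'a+(\alpha_0-N\zeta)'c-\alpha'(Xa+Vc).$$

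Write $\equiv$ for equality up to an $\mathcal H$-measurable term. The observer knows $\sum_{k\notin B}(y_k+\zeta)$ and $\sum_{k\in B}y_k$. Hence
$$(K-N)(s+\zeta)+\alpha_0\equiv0,\qquad\alpha_0\equiv\alpha+Ns .$$
With $e=\theta-\hat\theta$, it follows that
$$\dot H\equiv e'a+\alpha'\big[(\kappa I-V)c-Xa\big]+(\kappa+1)N(s-\tilde s)'c .$$
The density is locally Lipschitz with Gaussian decay, so integration by parts gives
$$E[e_k\dot H\mid\mathcal H]=a_k.\tag{9}$$
The $\mathcal H$-measurable part of $\dot H$ does not contribute, because $E[e\mid\mathcal H]=0$.

Let $A$ be the orthogonal projection on the space of vectors $a$ such that

- $a_k=0$ for $k\in B$;
- $a$ is orthogonal to the first $\lceil K/\lambda\rceil$ right singular vectors of $\hat X$;
- $\hat Xa$ is orthogonal to the $d(n)$ left singular vectors of $I-\tilde V/\kappa$ whose singular values are below $1/\lambda$.

Let $Q=(\kappa I-\tilde V)^{-1}\hat XA$. Both matrices are $\mathcal H$-measurable. As $\|\hat X\|_F^2\le\tau$, the second condition gives $\|\hat XA\|^2\le\tau\lambda/K$. Therefore
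$$\operatorname{tr}A\ge K-d(n)-CK/\lambda,\qquad\|Q\|^2\le\tau\lambda^3/K .$$

Use (9) with $a$ and $c$ equal to the $k$-th columns of $A$ and $Q$, and sum over $k$. One finds
$$E\operatorname{tr}A=E[e'Ae]+E[\alpha'(\tilde V-V)Qe]+E[\alpha'(\hat X-X)Ae]+(\kappa+1)N\,E[(s-\tilde s)'Qe].$$
The first term is at most $E\|e\|^2=K-\Psi(n)$. By Cauchy-Schwarz, (6), (7), (8) and $E\|e\|^2\le K$, the other three are at most
$$\tau K/\lambda^2,\qquad C\tau K/\lambda,\qquad3\tau\sqrt{NK\lambda^3}\le C\tau K/\lambda .$$
Rearranging gives (2). ∎

The next lemma bounds the amplification. Its main term does not involve $L$, because the noise of an agent smooths its response.

**Lemma 5.** *Inequality (3) holds.*

*Proof.* Work first at the horizon $n=jh$. For $k\notin B$, integration by parts in $y_k$ gives
$$E[\theta_kJ_k\mid\mathcal G]=E[\theta_ku_k(\xi_k-\theta_kJ_k'\alpha)'\mid\mathcal G].$$
Adding $\zeta$ to $\xi_k$ does not change the right side, as $\zeta$ is independent and zero-mean.

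Let $\bar\eta_k=E[\eta_k+\zeta\mid\mathcal H]$, with $\eta_k$ from Lemma 2. Then $E[V\mid\mathcal G]=W+\Lambda$, where
$$W=\sum_{k\notin B}E[\theta_ku_k\bar\eta_k'\mid\mathcal G],\qquad\Lambda=\sum_{k\notin B}E[\theta_ku_kq_k'\mid\mathcal G],$$
and $q_k=\xi_k+\zeta-\bar\eta_k-\theta_kJ_k'\alpha$.

Consider $\Lambda$. For $k\notin B$, the vector $\xi_k+\zeta+s-\tilde s$ is $\mathcal H$-measurable. Hence
$$\xi_k+\zeta-\bar\eta_k=E[\xi_k-\eta_k+s-\tilde s\mid\mathcal H]-(s-\tilde s).$$
By (6), (7) and Lemma 2(b), $E[\|q_k\|^2;k\notin B]\le C\tau(K/N+L^2)$. The nuclear norm of $u_kq_k'$ is $\|u_k\|\|q_k\|$. Since $\lambda^7\le K$, we get
$$E\|\Lambda\|_*\le C\tau\sqrt{K(K/N+L^2)}\le C\tau K/\lambda .$$

Consider $W$. By Lemma 2(b) and Jensen's inequality, $E[\bar\eta_k\bar\eta_k'\mid\mathcal G]\preceq2I$ for $k\notin B$. Let $\phi_k=E[\theta_kx_k(t)\mid\mathcal H]$. Row $t$ of $W$ is
$$\frac1{\sigma K}\sum_{k\notin B}E[\phi_k\bar\eta_k'\mid\mathcal G].$$
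By Cauchy-Schwarz, its expected squared norm is at most
$$\frac2{\sigma^2K}\sum_kE\phi_k^2\le\frac4{\sigma^2K}\big(\Psi(jh)+C\tau K/\lambda^2\big),$$
where the last step uses Lemma 2(a).

Finally, $\tilde V-E[V\mid\mathcal G]=E[\tilde V-V\mid\mathcal G]$ is controlled by (6), and we add it to $W$. Thus rows $(j-1)h+1,\ldots,jh$ of $\tilde V$ can be written as $W_j+\Lambda_j$, with
$$E\|W_j\|_F^2\le\tfrac12\Psi(jh)\log\lambda+C\tau K/\lambda,\qquad E\|\Lambda_j\|_*\le C\tau K/\lambda .$$

At a later horizon $ih$, these rows are the same, padded with zeros. Stack the blocks $j=1,\ldots,i$. The squared Frobenius norms add, and the nuclear norm is subadditive. Lemma 3, applied to $\tilde V/\kappa$, now gives (3), because $i\le\log\lambda$. ∎

The next lemma needs no stability. It replaces the readings of an agent, one step at a time, by those of a listener who has no influence on the system.

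**Lemma 6.** *Inequality (4) holds for every algorithm.*

*Proof.* Let $\Sigma=\sum_{k\in S}\varepsilon_kx_k(n+1)$ and $q^2=E\Sigma^2$. We may assume $q>0$. Round $\Sigma$ toward zero to a multiple $U$ of $q/2$. Then
$$|U|\le|S|,\qquad EU^2\le q^2,\qquad E[U\Sigma]\ge q^2/2 .$$
The integer $2U/q$ has mean absolute value at most $2$. Comparison with the law $2^{-|j|}/3$ shows that its entropy is less than $3$.

Let $\nu$ and $\tilde\nu$ be fresh $N(0,I)$ vectors and let $G=s+\nu/\sqrt2$. The mutual information $\mathcal I$ between $(\varepsilon,\xi)$ and $(G,U)$ is at most $3+\mathcal E_n$.

Evaluate the rule for $x_k(n+1)$ on the readings $y_k$ up to step $t$ and $G+\tilde\nu/\sqrt2$ afterwards. Let $F_{k,t}$ be the average over $\tilde\nu$. Thus $F_{k,n}=x_k(n+1)$, and $F_{k,0}$ is a function of $G$.

Let $\mathcal A_t$ be generated by $\varepsilon$, $U$, the noises $\xi$ before step $t$, and the components of $G$ after step $t$. There is an $\mathcal A_t$-measurable function $\varphi:\mathbb R\to[-1,1]$ such that
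$$F_{k,t}=\varphi(\xi_k(t)),\qquad F_{k,t-1}=E_{\tilde\nu}\,\varphi\big((\nu(t)+\tilde\nu(t))/\sqrt2\big).$$
Let $m$ and $v_{k,t}$ be the mean and variance of $\varphi$ under $N(0,1)$. Since $\nu(t)$ is independent of $\mathcal A_t$, the variable $F_{k,t-1}$ has conditional mean $m$. By the Hermite expansion of $\varphi$, its conditional variance is at most $v_{k,t}/2$.

Let $D_{k,t}$ be the relative entropy of the law of $\xi_k(t)$ given $\mathcal A_t$, with respect to $N(0,1)$. The noises are independent, so the chain rule gives
$$\sum_{k,t}ED_{k,t}\le\mathcal I .$$
Write the density of that law with respect to $N(0,1)$ as $(1+r)^2$, with $r\ge-1$. Then $\|r\|_2^2\le D_{k,t}$, the norm being that of $L^2(N(0,1))$. So, for any constant $c$, the means of a function $\phi$ under the two laws differ by at most
$$2\|\phi-c\|_2\sqrt{D_{k,t}}+\|\phi-c\|_\infty D_{k,t}.$$
Take $(\phi,c)=(\varphi,m)$, and then $(\varphi^2,m^2)$. Dropping the indices of $v$ and $D$,
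$$|E[F_{k,t}-F_{k,t-1}\mid\mathcal A_t]|\le2\sqrt{vD}+2D,\tag{10}$$
$$E[F_{k,t}^2-F_{k,t-1}^2\mid\mathcal A_t]\ge v/2-4\sqrt{vD}-D\ge v/4-17D.\tag{11}$$

Multiply (11) by $U^2$, take expectations, and sum over $t$ and $k\in S$. The left side telescopes, so that
$$\sum E[U^2v_{k,t}]\le4|S|q^2+68|S|^2\mathcal I .$$
With (10) and Cauchy-Schwarz, this yields
$$E\Big[U\sum_{k\in S}\varepsilon_k(F_{k,n}-F_{k,0})\Big]\le4q\sqrt{|S|\mathcal I}+19|S|\mathcal I .$$
Pinsker's inequality gives $\sum_kE\big(E[\varepsilon_k\mid G,U]^2\big)\le2\mathcal I$. The terms $F_{k,0}$ therefore contribute at most $q\sqrt{2|S|\mathcal I}$.

Altogether, $q^2/2\le6q\sqrt{|S|\mathcal I}+19|S|\mathcal I$. This forces $q\le15\sqrt{|S|\mathcal I}$. ∎

The next two lemmas concern the echo algorithm, with $K$ large. We assume the hypotheses of (5) and condition on $\theta$ and the earlier stages. Let $e=\theta/\|\theta\|$. In a poll, let $c=e'a$, and let $\beta_k$ be the final value of $\chi(r_k)$.

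**Lemma 7.** *The number $\mu=E[c\beta_k]$ does not depend on $k$, and $\mu\ge1/5$.*

*Proof.* The first claim holds because the noises in the last measurement are fresh and identically distributed.

Let $q_0=\theta'a$, and let $q_j$ be the value of $\theta'x$ during echo $j$. Put
$$p_j=\min\{2^j\|\theta\|/10,\ 1/g\}.$$
The parameters are such that $p_\ell=1/g$, including in stage $0$.

Condition on a value $c\ge1/10$, so that $q_0\ge p_0$. If $q_j\ge p_j$, then $q_{j+1}$ has conditional mean at least $(\theta'w)gp_j/3\ge333p_j$ and conditional variance at most $\|\theta\|^2$. By Chebyshev's inequality, the probability that some $q_j$ is below $p_j$ is at most
$$\sum_{j<\ell}\frac{\|\theta\|^2}{(300p_j)^2}\le\frac{400/3+\ell g^2\|\theta\|^2}{300^2}\le\frac1{100}.$$
Here we used that $\ell g^2\|\theta\|^2=O(m_{i-1}^{-1}\log m_{i-1})$ for $i\ge1$, and $m_{i-1}\ge\log K$.

Hence $E[\beta_k\mid c]\ge0.99/3-0.01=0.32$. The case $c\le-1/10$ is symmetric. Therefore
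$$\mu\ge0.32\,E[|c|;|c|\ge0.1]-E[|c|;|c|<0.1]>1/5 .\qquad∎$$

**Lemma 8.** *Inequality (5) holds.*

*Proof.* The $m=m_i$ polls are independent. Index them by $j$. The vector $\beta^j$ depends on $a^j$ only through $c_j$. Let $\tilde c_j$ be fresh $N(0,1)$ variables. Then $\tilde a^j=a^j-(c_j-\tilde c_j)e$ is $N(0,I)$ and independent of $(c_j,\beta^j)$.

The argument of $\chi$ in the update of $w_k$ equals
$$z_k+e_k\,m^{-1/2}\sum_j(c_j-\tilde c_j)\beta_k^j,\qquad\text{where } z_k=m^{-1/2}\sum_j\tilde a_k^j\beta_k^j .$$
The factor of $e_k$ has mean $\mu\sqrt m$ and variance at most $2$. Replacing it by its mean changes $\theta'w$ by at most $\sqrt2\,\|\theta\|$ in $L^2$.

Given the $\beta^j$, the $z_k$ are independent centered Gaussian variables with variances at most one. Thus $\sum_k\theta_k\chi(z_k+e_k\mu\sqrt m)$ has conditional variance at most $\|\theta\|^2$. Its conditional mean is at least $\sum_k|\theta_k|\psi(|e_k|\mu\sqrt m)$. Since $\mu\ge1/5$ and $\|\theta\|^2\le2K$, this gives (5). ∎

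The last lemma supplies the two comparisons in the Introduction.

**Lemma 9.** *(a) With shared readings, the best value of $Ef$ after $n$ steps lies between $f^*-\sqrt{8\sigma^2K/n}$ and $\sqrt{n/(\sigma^2K)}$.*

*(b) Run the algorithm of [1] from zero, without projection, with any phases and any deterministic $\gamma(j)>0$ and $\epsilon(j)\in(0,1]$. Let $z$ be the vector of variables after $n$ updates each. If $Ez_k^2\le1$ for all $k$, then $Ef(z)\le\sqrt n/(\sigma K)$.*

*Proof.* (a) Let the agents play independent random signs, and let $\bar y(t)$ be the average reading. The estimate $(\sigma K/n)\sum_tx_k(t)\bar y(t)$ of $\theta_k$ has mean square error at most $2\sigma^2K/n$. Playing its sign reduces $\theta_kx_k$ from its maximum by at most twice the error.

Conversely, the covariance of $\theta$ given the seed and all the readings is $(I+KX'X)^{-1}\succeq I-KX'X$. The conditional mean therefore has expected squared norm at most $n/\sigma^2$, and Cauchy-Schwarz gives the upper bound.

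(b) The $j$-th derivative estimate of agent $k$ is $\theta_k/K$ plus a martingale difference of variance at least $\sigma^2$. Indeed, the other agents' moves and the noise are multiplied by a fresh random sign. With $\Gamma=\sum_{j\le n}\gamma(j)$, it follows that $Ef(z)=\Gamma/K$ and $Ez_k^2\ge\sigma^2\Gamma^2/n$. ∎
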